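# When are circulant sensing matrices near optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A circulant sensing matrix takes $n$ samples of a signal of length $N$ by applying one filter and keeping every $(N/n)$th output. We ask whether this structure alone prevents recovery of the $\ell_1$ ball, in the Euclidean norm, with an error comparable to the Gelfand width. Suppose that $2\le N/n\le e^n$ and put $R=\log N/\log(N/n)$. We prove that the error of every circulant matrix is at least $cR^{3/20}$ times the width. For a Gaussian filter, the error has with high probability the exact order $\sqrt{R/\log(eR)}$ times the width. In this range, therefore, near optimal circulant matrices exist precisely when $N\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. For unbounded $R$, the order of the best circulant error is located only between these two bounds.

*Keywords:* Compressed sensing; Circulant matrices; Widths; Large spectrum

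## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ is observed only through $\Phi x$, where $\Phi$ is an $n\times N$ matrix with $n<N$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The quality of $\Phi$ on the unit ball of $\ell_1^N$ is governed by
$$E(\Phi):=\sup\{\|x\|:\ \Phi x=0,\ \|x\|_1\le1\}.$$
The worst case error of the best decoder lies between $E(\Phi)$ and $2E(\Phi)$. Also, $E(\Phi)\le 1/(3\sqrt k)$ gives the null space property under which $\ell_1$ minimization recovers all $k$-sparse vectors; see [5].

The infimum of $E(\Phi)$ is the Gelfand width. Throughout, $n\ge2$ and $\ell:=N/n$ is an integer with $2\le\ell\le e^n$. By Kashin [11] and Garnaev and Gluskin [8],
$$\inf_\Phi E(\Phi)\asymp\sqrt{\frac{\log\ell}{n}}.\tag{1.1}$$
Matrices that attain this order are called *near optimal*.

With circuit implementation in mind, DeVore [6] considered *circulant* matrices, defined by
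$$\phi_{i+1,j+\ell}=\phi_{i,j},\tag{1.2}$$
with rows indexed modulo $n$ and columns modulo $N$. He built examples with $n=p^2$ and $N=p^{r+1}-p^2$ from polynomials of degree at most $r$ modulo a prime $p$. Their guaranteed error is of order $\sqrt{r/p}$, far above (1.1). These matrices meet two demands: they are explicit, and they are circulant. The first demand has been studied extensively; see for example [2,13]. Our question concerns the second. If the filter may be chosen freely, can a circulant matrix be near optimal?

The answer depends on
$$R:=\frac{\log N}{\log(N/n)}.$$
We shall show that every circulant matrix satisfies
$$E(\Phi)\ge c\,R^{3/20}\sqrt{\frac{\log\ell}{n}},\tag{1.3}$$
and that a circulant matrix with a standard Gaussian first row satisfies, with probability at least $1-2/n$,
$$E(\Phi)\asymp\sqrt{\frac{R}{\log(eR)}}\,\sqrt{\frac{\log\ell}{n}}=\sqrt{\frac{\log N}{n\log(eR)}}.\tag{1.4}$$
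At the sizes used in [6], condition (1.2) thus costs only a constant. At a fixed downsampling rate it costs a power of $\log n$.

Random filters followed by downsampling were proposed in [19]. The closest estimate known to us is due to Krahmer, Mendelson and Rauhut [12]. It applies to any prescribed rows of a random convolution and gives the restricted isometry property (RIP) of order $k$ when $n\ge Ck\log^2k\log^2N$. By (1.4), equally spaced rows allow recovery as soon as $n\ge Ck\log N/\log(eR)$. Mendelson, Rauhut and Ward [15] obtain the optimal number of rows for $k\le c\sqrt{N/\log N}$, but they select the rows at random, which destroys (1.2).

A related problem is to select a proportion of a system of $n$ characters so that the $L_1$ and $L_2$ norms are comparable on their span. Work of Bourgain and Talagrand [18], continued in [10] and by Burstein, Iosevich and Krause [3], gives the factor $\sqrt{\log n\log\log n}$. For $N=2n$, (1.4) gives a subspace of half the dimension, invariant under shifts by two places, with the factor $\sqrt{\log n/\log\log n}$. In the other direction, combinatorial cubes are a known obstruction to such comparisons. See Fournier and Pigno [7], and Bourgain's example for the Walsh system in the appendix of [10]. The proof of (1.3) makes this obstruction multiply the logarithm in (1.1).

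Section 2 collects elementary facts and Section 3 proves (1.3). Section 4 shows that the large Fourier coefficients of a concentrated function can be located with little information. We use this to prove (1.4) in Section 5, and end with some remarks.

## 2. Some elementary facts

The letters $c,C$ denote positive absolute constants. For functions on $\mathbb Z_n$, the symbol $\int$ denotes the average, and $L_p$ norms refer to this average. We put $\chi_\xi(t):=e^{2\pi i\xi t/n}$ and $\hat f(\xi):=\int f\bar\chi_\xi$.

Cutting $x\in\mathbb R^N$ into blocks of length $\ell$ turns it into a function $x:\mathbb Z_n\to\mathbb R^\ell$. The rows of a circulant matrix are then the translates of its first row $g$. Let $G(\xi):=\sqrt n\,\overline{\hat g(\xi)}$. A function $x:\mathbb Z_n\to\mathbb C^\ell$ satisfies $\Phi x=0$ if and only if
$$G(\xi)\cdot\hat x(\xi):=\sum_{j=1}^\ell G_j(\xi)\hat x_j(\xi)=0,\qquad \xi\in\mathbb Z_n.\tag{2.1}$$
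Taking the real or imaginary part of such an $x\neq0$ gives
$$E(\Phi)^2\ge\frac1{2n}\,\frac{\int\|x(t)\|^2}{\big(\int\|x(t)\|_1\big)^2}.\tag{2.2}$$

For $2M\le n$, the Fejér kernel $F_M:=\sum_{|\xi|<M}(1-|\xi|/M)\chi_\xi$ satisfies $F_M\ge0$, $\int F_M=1$ and $\int F_M^2\ge M/2$. We call a translate of its spectrum a *window*.

Our first lemma is the cube lemma of Szemerédi [17].

**Lemma 2.1.** *Let $S\subset\{0,\dots,B-1\}$, with $|S|\ge B/K$ and $(12K)^{2^d}\le B$. Then $S$ contains $2^d$ distinct integers of the form $b_0+\omega\cdot h$, $\omega\in\{0,1\}^d$.*

**Proof.** Put $S_0:=S$. Suppose that $i<d$, that $h_1,\dots,h_i$ have been chosen, and that $|S_i|\ge4B(4K)^{-2^i}$. Then $|S_i|\ge2\cdot3^i$. So at least $|S_i|^2/4$ pairs in $S_i$ have a positive difference that is not a combination of $h_1,\dots,h_i$ with coefficients $0,\pm1$. Let $h_{i+1}$ be the most frequent of these differences. The set $S_{i+1}:=S_i\cap(S_i-h_{i+1})$ has at least $|S_i|^2/(4B)$ elements, which continues the induction. Finally take $b_0\in S_d$. □

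The second lemma is the standard estimate for exponential weights. For $u\in\mathbb R^D$, let $\nu_u$ be the probability on $\{1,\dots,D\}\times\{\pm1\}$ proportional to $e^{\sigma u_i}$. Put $z(u)_i:=\nu_u(i,1)-\nu_u(i,-1)$ and
$$\psi(u,Y):=\log\mathbb E_{\nu_u}\exp\big(\sigma Y_i-\langle Y,z(u)\rangle\big).$$

**Lemma 2.2.** *Let $\|y\|_1\le1$ and $D\|y\|^2\le K$, where $K\ge1$. For any finite sequence $Y_m\in\mathbb R^D$, with $u_m:=\sum_{m'<m}Y_{m'}$,*
$$\sum_m\langle Y_m,y-z(u_m)\rangle\le\log(9K)+\sum_m\psi(u_m,Y_m).$$
*Moreover, $\psi(u,Y)\le\|Y\|_\infty^2/2$, and for real $\eta$,*
$$\psi(u,\eta Y)\le C\eta^2\big(1+\log\mathbb E_{\nu_u}e^{Y_i^2/32}\big).\tag{2.3}$$

**Proof.** With $\Lambda(u):=\log(D^{-1}\sum_i\cosh u_i)$ we have
$$\psi(u,Y)=\Lambda(u+Y)-\Lambda(u)-\langle Y,z(u)\rangle.$$
After telescoping, it suffices to show that $\langle u,y\rangle\le\Lambda(u)+\log(9K)$. Consider the density $2D(\sigma y_i)_++1-\|y\|_1$ with respect to $\nu_0$. Its second moment is at most $9K$, so its relative entropy is at most $\log(9K)$. The mean of $\sigma u_i$ under it is $\langle u,y\rangle$, and Gibbs' variational inequality gives the claim.

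The first bound on $\psi$ is Hoeffding's lemma. If $a$ denotes the bracket in (2.3), Jensen's inequality gives $\mathbb E_{\nu_u}e^{Y_i^2/(32a)}\le e$. Thus (2.3) is the usual bound for a centered subgaussian variable [20, Chapter 2]. □

## 3. A lower bound for all circulant matrices

**Theorem 3.1.** *If $2\le\ell\le e^n$, every circulant $n\times N$ matrix satisfies (1.3).*

**Proof.** By (1.1) we may assume that $R$ is large. Then $n$ is large and $\log n\ge\frac12\log N$. Let $d$ be the largest integer with $d2^d\le c_0R$, where $c_0$ is a small constant. Put
$$\eta:=2^{-d},\qquad M:=\max\Big(1,\Big\lfloor\frac{\log\ell}{4\log(3/\eta)}\Big\rfloor\Big),\qquad B:=\Big\lfloor\frac n{2M}\Big\rfloor.$$
Then $M\ge c(\log\ell)/d$ and $B\ge\sqrt n$. The windows $I_b$ centered at $2Mb$, $0\le b<B$, are disjoint. For each $b$ we shall find $v_b$ with $G(\xi)\cdot v_b=0$ on $I_b$, lying within $\ell_1$ distance $\eta$ of a member of a short list.

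Suppose first that $\ell\ge(3/\eta)^{4M}$. The real solutions $v$ form a space $V$ of codimension at most $4M-2$. The unit ball of $\ell_1^\ell/V$ contains at most $(3/\eta)^{4M-2}<\ell$ points at mutual distances greater than $\eta$. Hence the difference of two distinct coordinate vectors lies within $\eta$ of some $v_b\in V$.

Otherwise $M=1$. We then take a complex solution $v_b$ supported on the first two coordinates, with $\|v_b\|_1=2$. The set of vectors with this support and norm has an $\eta$-net of size at most $(5/\eta)^4$.

In either case the list has at most $K:=\ell^2(5/\eta)^4$ members. Each has $\ell_1$ norm two and at most two nonzero coordinates, so $\|v_b\|^2\ge1/2$. Some member $w$ serves at least $B/K$ windows. If $c_0$ is small, then
$$2^d\log(12K)\le Cd2^d\log\ell\le\log B.$$
Lemma 2.1 gives distinct indices $b(\omega)=b_0+\omega\cdot h$, all served by $w$.

For complex numbers $\zeta_1,\dots,\zeta_d$ of modulus one, define
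$$x:=F_M\sum_{\omega\in\{0,1\}^d}\zeta_1^{\omega_1}\cdots\zeta_d^{\omega_d}\,\chi_{2Mb(\omega)}\,v_{b(\omega)}.$$
This function satisfies (2.1). Its terms have disjoint spectra, so $\int\|x(t)\|^2\ge2^dM/4$. Replacing each $v_{b(\omega)}$ by $w$ shows that
$$\int\|x(t)\|_1\le2\int F_M\prod_{i=1}^d|1+\zeta_i\chi_{2Mh_i}|+2^d\eta.$$
For independent uniform $\zeta_i$, the right side has mean $2(4/\pi)^d+1\le3(4/\pi)^d$. Hence (2.2) gives
$$E(\Phi)^2\ge\frac M{72n}\Big(\frac{\pi^2}8\Big)^d\ge\frac{c\log\ell}{nd}\Big(\frac{\pi^2}8\Big)^d.$$
Since $\pi^2/8>2^{3/10}$ and $d2^d\asymp R$, the theorem follows. □

The RIP of order $3k$ with constant $1/4$ implies $E(\Phi)\le C/\sqrt k$ [5]. A circulant matrix can therefore have this property only if $k\le Cn/(R^{3/10}\log\ell)$.

## 4. Locating the large Fourier coefficients

In this section $n$ is large, $L:=\log n$ and $1/L\le\alpha\le1$. We consider real functions $f$ on $\mathbb Z_n$ with
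$$\|f\|_{L_2}\le1,\qquad\|f\|_{L_1}\le\sqrt\alpha.\tag{4.1}$$
The *energy* of a set of frequencies is the sum of $|\hat f|^2$ over it. For $1\le j\le J:=\lceil\log_2n\rceil$, put
$$\rho_j:=2^{-j}\sqrt\alpha,\qquad A_j:=\{\rho_j<|\hat f|\le2\rho_j\},\qquad S_j:=A_1\cup\dots\cup A_j.$$
The complement of $S_J$ has energy at most $1/n$. With $\omega_j:=\rho_j\sum_{S_j}|\hat f|$, summing geometric series gives
$$\sum_j\rho_j^2|S_j|\le4/3,\qquad\sum_j\omega_j\le2.\tag{4.2}$$

**Theorem 4.1.** *Let $n\ge n_0$ and $1/L\le\alpha\le1$. There is a probability $\pi$ on the subsets of $\mathbb Z_n$ with the following property. For every real $f$ satisfying (4.1), there are symmetric sets $B_1,\dots,B_J$ such that*

(a) *$|\hat f|\ge\rho_j/2$ on $B_j$;*

(b) *$\bigcup_j(A_j\setminus B_j)$ has energy at most $1/100$;*

(c) *$\sum_j\rho_j^2\log(1/\pi(B_j))\le C\alpha L$.*

The entropy proof of Chang's lemma [4,14] leads to (c) with an extra factor $\log(e/\alpha)$. Descriptions arranged in levels also underlie [3]. To remove the extra factor, we first confine the spectrum to short lists of candidates.

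We describe $\pi$ by a random guessing procedure that knows $n$ and $\alpha$ but not $f$. An object has *cost* at most $b$ if the procedure produces it with probability at least $e^{-b}$. Costs of successive guesses add. An integer $m\ge0$ can be guessed at cost $2\log(m+2)$, and a member of a known set $S$ at cost $\log|S|$.

Fix $0<\varepsilon\le1/2$, to be chosen as an absolute constant, and let $n$ be large in terms of $\varepsilon$. We call a family of sets $K_j$ *economical* if
$$|K_j|\le4^je^{\sqrt L},\qquad\sum_j\rho_j^2\operatorname{cost}(K_j)\le C_\varepsilon\alpha L.$$

For small $j$ we count sets by their Freiman dimension, as Green [9] did for random Cayley graphs. Let $\dim T$ be the dimension of the space of *additive* maps $y:T\to\mathbb R$. These are the maps with $y(a)+y(b)=y(c)+y(d)$ whenever $a+b=c+d$ in $T$. Call $T$ *rich* if there are a positive unit vector $u\in\mathbb R^T$ and a number $Q\ge\varepsilon^2/\alpha$ such that
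$$Qu(\xi)=\sum_{\substack{a,b,c\in T\\a+b-c=\xi}}u(a)u(b)u(c),\qquad\xi\in T.\tag{4.3}$$
The next proof is related to the rank bounds for design matrices in [1].

**Lemma 4.2.** *If $T$ is a union of rich sets, then $\dim T\le9\varepsilon^{-2}\alpha|T|$.*

**Proof.** First let $T$ be rich. Put
$$r_\pm(\xi):=\sum_{a\pm b=\xi}u(a)u(b).$$
Multiplying (4.3) by $u(\xi)$ and summing gives $\|r_\pm\|^2=Q$. If $y$ is additive, then $v:=uy$ satisfies
$$Qv(\xi)=\sum_{a\in T}\big(2r_-(\xi-a)-r_+(\xi+a)\big)v(a).$$
Thus $v$ is fixed by a matrix whose rows have squared norm at most $9/Q$. If $y$ is supported on $T'\subset T$, then $v$ is also fixed by the principal submatrix indexed by $T'$. The dimension of the fixed space of a matrix is at most its squared Hilbert–Schmidt norm. So the additive maps supported on $T'$ form a space of dimension at most $9|T'|/Q$.

For a union of rich sets $T_1,T_2,\dots$, require $y$ to vanish successively on each of them. The $i$th step lowers the dimension by at most $9\varepsilon^{-2}\alpha\,|T_i\setminus\bigcup_{i'<i}T_{i'}|$. Summing proves the lemma. □

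**Lemma 4.3.** *There are economical sets $K_j$, $j\le L^{1/5}$, such that the union of the corresponding sets $A_j\setminus K_j$ has energy at most $\varepsilon$.*

**Proof.** Let $T_j$ be the union of all rich subsets of $S_j$, and let $A:=\bigcup_{j\le L^{1/5}}(A_j\setminus T_j)$. The set $A$ has no rich subset. Indeed, if $A_j$ were the last level met by such a subset, the subset would lie in $T_j$.

Suppose that $A$ is nonempty, and maximize $\sum_{a+b=c+d}u(a)u(b)u(c)u(d)$ on the unit sphere of $\mathbb R^A$. A nonnegative maximizer satisfies (4.3) on its support, with $Q$ equal to the maximum. Hence $Q<\varepsilon^2/\alpha$. For $f_A:=\sum_{\xi\in A}\hat f(\xi)\chi_\xi$ we obtain
$$\|f_A\|_{L_2}^2\le\|f\|_{L_{4/3}}\|f_A\|_{L_4}\le(\alpha Q)^{1/4}\|f_A\|_{L_2}.$$
So $A$ has energy at most $\varepsilon$, and it suffices to find economical sets $K_j\supset T_j$.

We use a form of Chang's lemma with short sums, as in Shkredov [16]. Let $s:=\lceil\log(e/\alpha)\rceil$. Take a maximal $X\subset T_j$ in which no signed sum of between $1$ and $2s$ distinct elements vanishes, and put $h:=|X|$. The set $K_j$ of signed sums of at most $2s$ elements of $X$ contains $T_j$.

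For $a\in X$, choose $|\zeta_a|=1$ so that $y_a:=\operatorname{Re}(\zeta_a\bar\chi_a)$ satisfies $\int fy_a=|\hat f(a)|$. Choose $t$ uniformly, and then independent signs with means $y_a(t)$. Up to order $2s$, these signs have the moments of independent uniform signs. Jensen's inequality gives $\|\sum_a y_a\|_{L_{2s}}\le\sqrt{2sh}$. By interpolation in (4.1), the norm of $f$ for the dual exponent is at most $\sqrt{e\alpha}$. Therefore $h\rho_j\le\sqrt{2e\alpha sh}$, that is,
$$h\le2es4^j.$$
Since $s\le2+\log L$, we have $|K_j|\le(2h+1)^{2s}\le e^{\sqrt L}$.

It remains to guess $X$. Consider the relations $\sum_{a\in X}m_aa=0$ with integer coefficients and $\sum|m_a|\le8s$. Let $r$ be the rank of their coefficient vectors over $\mathbb R$. Fix a short signed sum for each element of $T_j$, with the elements of $X$ representing themselves. Through these sums, every real solution of the relations extends to an additive map on $T_j$. Lemma 4.2 gives
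$$h-r\le9\varepsilon^{-2}\alpha|S_j|.$$

Order $X$. Guess $h$ and $r$, and then $r$ independent relations, each from at most $(2h+1)^{8s}$ possibilities. Their matrix has a nonzero $r\times r$ minor $\Delta$, and $|\Delta|\le(8s)^r$. Once the other $h-r$ unknowns are fixed, there are at most $|\Delta|$ solutions, because $\mathbb Z_n$ embeds in $\mathbb R/\mathbb Z$. So $X$ is one of at most $n^{h-r}(8s)^r$ solutions. Altogether,
$$\operatorname{cost}(K_j)\le9\varepsilon^{-2}\alpha L|S_j|+Cs^24^jL^{1/5}+CL.$$
Multiply by $\rho_j^2$, sum over $j\le L^{1/5}$ and use (4.2). □

For large $j$, a small random sample of the spectrum will predict most of the rest.

**Lemma 4.4.** *There are economical sets $K_j$, $L^{1/5}<j\le J$, such that the union of the corresponding sets $A_j\setminus K_j$ has energy at most $C\varepsilon$.*

**Proof.** Let $\lambda:=\sqrt\alpha/\varepsilon$ and
$$\Theta(y):=\frac{y^2}2-\frac{1-\cos\lambda y}{\lambda^2}.$$
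Then $\Theta\ge0$ and $|y|\le3/\lambda+2\sqrt{\Theta(y)}$. Starting from $b_{\lfloor L^{1/5}\rfloor}:=0$, define real functions
$$b_j:=b_{j-1}+\sum_{\xi\in A_j}m_\xi\hat f(\xi)\chi_\xi,$$
where the numbers $m_\xi=m_{-\xi}\in[0,1]$ maximize
$$\varepsilon^2\sum_{\xi\in A_j}m_\xi|\hat f(\xi)|^2-\int\Theta(b_j).$$
Comparison with $m=0$ at each level gives $\int\Theta(b_J)\le\varepsilon^2$. Hence
$$\sum_\xi m_\xi|\hat f(\xi)|^2=\int fb_J\le5\varepsilon,$$
and we may discard the frequencies with $m_\xi=1$.

If $\xi\in A_j$ and $m_\xi<1$, differentiation at the maximum gives $|\widehat{\Theta'(b_j)}(\xi)|\ge\varepsilon^2\rho_j$. Fix $j$ and put
$$W:=e^{i\lambda b_j},\qquad\Psi:=W-1-i\lambda b_j,\qquad\tau:=\lambda\varepsilon^2\rho_j=\varepsilon\alpha2^{-j}.$$
Since $\lambda\Theta'(b_j)=-\operatorname{Im}\Psi$, either $\xi$ or $-\xi$ belongs to
$$D_j:=\{\xi\in A_j:|\hat\Psi(\xi)|\ge\tau\}.$$
We detect most of $D_j$ with two random estimators.

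*The first estimator.* Write $\hat b_j(\xi)=\sum_{\zeta^4=1}\zeta\,p(\xi,\zeta)$, with $p\ge0$ and $\sum_\zeta p(\xi,\zeta)\le2|\hat b_j(\xi)|$. Let $\theta:=\varepsilon^5\rho_j/\lambda$. Take a Poisson sample of pairs $(\xi,\zeta)$ with intensity $\lambda p/\theta$. Its expected size is at most $2\varepsilon^{-7}\alpha\omega_j\rho_j^{-2}$. With the product and sum taken over the sample, set
$$U:=\prod(1+i\theta\zeta\chi_\xi)-1-\sum i\theta\zeta\chi_\xi.$$

Put $\mu(\xi):=\theta\lambda\sum_\zeta p(\xi,\zeta)$. Then $\|\mu\|_1\le2\varepsilon^5\omega_j\le1$ and $\|\mu\|_\infty\le2^{-j}$. For a Poisson sample, $\mathbb E\prod(1+\varphi)$ is the exponential of the integral of $\varphi$ against the intensity. This identity and its derivatives give $\mathbb EU=\Psi$ and
$$\operatorname{Cov}(U(t),U(t'))=(W(t)-1)\overline{(W(t')-1)}\,q+W(t)\overline{W(t')}\,(e^q-1-q),$$
where $q:=\sum_\xi\mu(\xi)\chi_\xi(t-t')$. Taking Fourier coefficients, with convolution defined by sums, we obtain
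$$\operatorname{Var}\hat U=|\widehat{W-1}|^2*\mu+\beta,\tag{4.4}$$
where
$$\beta:=\mu*\mu*\mu',\qquad\mu':=|\hat W|^2*\sum_{r\ge2}\frac{\mu^{*(r-2)}}{r!}.$$
Here $\|\mu'\|_1\le1$. Since $|W-1|\le\lambda|b_j|$, the first term in (4.4) has total mass at most $2\varepsilon^5\lambda^2\omega_j$.

Consider the $\xi\in D_j$ with $\beta(\xi)\le\varepsilon\tau^2$. By Chebyshev's inequality, the expected number of them with $|\hat U(\xi)|<\tau/2$ is at most
$$8\varepsilon\omega_j\rho_j^{-2}+4\varepsilon|A_j|.$$

*The second estimator.* Let $X_1,X_2,X_3$ be independent Poisson counting measures with intensities $3^j\mu$, $3^j\mu$ and $3^j\mu'$. Then $V:=3^{-3j}X_1*X_2*X_3$ has mean $\beta$. Splitting each $X_i$ into its mean and its centered part writes $V(\xi)-\beta(\xi)$ as seven orthogonal terms.

A term with $r$ centered factors has variance at most $3^{-rj}\beta(\xi)$ times the supremum of the convolution of the remaining measures among $\mu,\mu,\mu'$. This supremum is at most $2^{-j}$ for $r=1$, and at most one otherwise. Thus
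$$\operatorname{Var}V(\xi)\le7\cdot6^{-j}\beta(\xi).$$
If $\beta(\xi)>\varepsilon\tau^2$, it follows that
$$\mathbb P\big(V(\xi)<\varepsilon\tau^2/2\big)\le28\varepsilon^{-3}L^2(2/3)^j\le\varepsilon,$$
because $j>L^{1/5}$.

Now let $K_j$ consist of the frequencies at which $|\hat U|\ge\tau/2$ or $V\ge\varepsilon\tau^2/2$, together with their negatives. We have $\mathbb E\|U\|_{L_2}^2\le5\lambda^2+1$ and $\mathbb E\|V\|_1\le1$, so $\mathbb E|K_j|\le C_\varepsilon L^24^j$.

By Markov's inequality, there is a realization in which $|K_j|$, $|D_j\setminus K_j|$ and the total number of sample points are each at most four times their expectation. The set $K_j$ is determined by $j$ and the sample points. Guessing these gives
$$\operatorname{cost}(K_j)\le C_\varepsilon L\big(\alpha\omega_j\rho_j^{-2}+3^j\big).$$
By (4.2) the family is economical, and the energy missed is at most
$$5\varepsilon+C\varepsilon\sum_j\big(\omega_j+\rho_j^2|A_j|\big)\le C\varepsilon.\qquad\square$$

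**Proof of Theorem 4.1.** Fix $\varepsilon$ so that Lemmas 4.3 and 4.4 together miss energy at most $1/100$. We apply Lemma 2.2 with $D=n$, $y=f/(n\sqrt\alpha)$ and $K=1/\alpha$. Write $f_u:=n\sqrt\alpha\,z(u)$.

Start with $u=0$ and scan $K_1,K_2,\dots$, each in its natural order. At $\xi\in K_j$, suppose that $|\hat f(\xi)-\hat f_u(\xi)|>\rho_j/4$. Put $\eta_j:=2^{-j}/8$. For some $\zeta$ with $\zeta^4=1$, the vector $Y:=\eta_j\operatorname{Re}(\zeta\bar\chi_\xi)$ satisfies $\langle Y,y-z(u)\rangle\ge\eta_j^2$. Add $Y$ to $u$ and repeat. Once the error is at most $\rho_j/4$, put $\pm\xi$ into $B_j$ if $|\hat f_u(\xi)|\ge3\rho_j/4$, and move on.

If $t_j$ updates occur at level $j$, Lemma 2.2 gives
$$\sum_jt_j4^{-j}\le128\log(9/\alpha).$$
In particular the scan terminates. Property (a) holds by construction, and (b) holds because $B_j\supset A_j\cap K_j$.

Given the sets $K_j$, the outcome is determined by the sequence of instructions. Guess "move on" with probability $1-e^{-\sqrt L}$, and each of the four updates with probability $e^{-\sqrt L}/4$. Level $j$ then costs at most
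$$c_j:=\operatorname{cost}(K_j)+t_j(\sqrt L+2)+2\cdot4^j.$$
Since $\log(9/\alpha)\le\sqrt L$, we have $\sum_j\rho_j^2c_j\le C\alpha L$.

Let $\pi$ be the law of the set obtained by choosing $j$ uniformly and running the guesses through level $j$. Then $\log(1/\pi(B_j))\le\log J+\sum_{i\le j}c_i$, which gives (c). □

## 5. Circulant matrices with a Gaussian filter

From now on, the first row $g$ of $\Phi$ is a standard Gaussian vector in $\mathbb R^N$.

**Lemma 5.1.** *There is an absolute constant $C_1$ with the following property. If $n\ge n_0$, $0<\kappa\le1$ and*
$$\kappa\log(9\ell/\kappa)<\exp\big(-C_1(1+\kappa\log n)\big),\tag{5.1}$$
*then $E(\Phi)\le(\kappa n)^{-1/2}$ with probability at least $1-1/n$.*

**Proof.** Put $\alpha:=\max(\kappa,1/L)$ and $s:=\sqrt{\log(9\ell/\kappa)}$, and take $\pi$ from Theorem 4.1. For each class $o=\{\xi,-\xi\}$, let $P_o$ be the orthogonal projection of $\mathbb R^N$ onto the functions with spectrum in $o$. It is a linear combination of translations, and its diagonal entries are at most $2/n$. Let $g'$ be an independent copy of $g$.

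*The exceptional event.* A *script* of depth $j$ consists of symmetric sets $B_1,\dots,B_j$ and two signs $\sigma_o,\sigma'_o$ for each class in their union. The level of $o$ is the first $i$ with $o\subset B_i$, and we write $\rho_o:=\rho_i$. Order the classes by level, and in a fixed way within each level. Define
$$Y_o:=\sqrt n\,P_o(\sigma_og+\sigma_o'g'),\qquad u_o:=s\sum_{o'<o}\rho_{o'}Y_{o'},\qquad z_o:=\sqrt{\kappa n}\,P_oz(u_o).$$
Let $\gamma_o:=\langle g,z_o/\|z_o\|\rangle$, using a fixed unit vector in the range of $P_o$ if $z_o=0$. Put
$$H_o:=\log\mathbb E_{\nu_{u_o}}e^{Y_{o,i}^2/32}+\tfrac14\log^+(1/|\gamma_o|)\ge0.$$

Fix a script, and condition on the components of $g,g'$ in the classes preceding $o$. Then $\gamma_o$ is standard Gaussian, and the coordinates of $Y_o$ are centered Gaussians of variance at most four. By the Cauchy–Schwarz and Jensen inequalities, the conditional mean of $e^{H_o}$ is at most
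$$\big(\sqrt2\;\mathbb E\max(1,|\gamma_o|^{-1/2})\big)^{1/2}\le2.$$
There are four choices of signs for each class. Therefore
$$Z:=\frac1J\sum_{j=1}^J\ \sum_{\text{scripts of depth }j}\ \prod_{i\le j}\pi(B_i)\prod_o\frac{e^{H_o}}8$$
has mean at most one. With probability at least $1-1/n$, the filter $g$ satisfies $\mathbb E_{g'}Z\le n$. Fix such a $g$. For every script of depth $J$ and every $j$, the definition of $Z$ gives
$$\sum_{o\text{ of level }j}H_o\le\log^+(JZ)+\sum_{i\le j}\Big(\log\frac1{\pi(B_i)}+3|B_i|\Big).\tag{5.2}$$

*The sets associated with a null vector.* Suppose that $\Phi x=0$, $\|x\|=1$ and $\|x\|_1\le\sqrt{\kappa n}$. Put $a(\xi):=\sqrt n\,\|\hat x(\xi)\|$, so that $\sum a(\xi)^2=1$. For a standard Gaussian $v\in\mathbb R^\ell$, the function $f(t):=\sqrt n\,\langle v,x(t)\rangle$ satisfies
$$\mathbb E\|f\|_{L_2}\le1,\qquad\mathbb E\|f\|_{L_1}\le\sqrt\alpha,\qquad\mathbb E|\hat f(\xi)|\ge\sqrt{2/\pi}\,a(\xi).$$
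For some $v$ we thus have $\sum a|\hat f|>\frac14(\|f\|_{L_2}+\|f\|_{L_1}/\sqrt\alpha)$. After rescaling, $f$ satisfies (4.1) and $\sum a|\hat f|\ge1/4$.

Take the sets $B_j$ of Theorem 4.1 for this $f$. The complement of $\bigcup_j(A_j\cap B_j)$ has energy at most $1/64$, so it contributes at most $1/8$ to the last sum. On $A_j\cap B_j$ we have $\rho_o\ge|\hat f|/2$. Together with (a), this gives
$$\sum_o\rho_o\|P_ox\|\ge\frac1{32},\qquad\sum_o\rho_o^2\le\sum_j\rho_j^2|B_j|\le\frac{16}3.\tag{5.3}$$

*The choice of signs.* Complete the script successively, taking $\sigma_o$ and $\sigma'_o$ to be the signs of $\langle g,P_ox-z_o\rangle$ and $\langle g',P_ox-z_o\rangle$. Inequality (5.2) holds for all scripts at once, so it applies to this one. Multiplying it by $\rho_j^2$, summing, and using (c) and (5.3), we obtain
$$\mathbb E_{g'}\sum_o\rho_o^2H_o\le\Gamma:=C\alpha L,\tag{5.4}$$
where $\Gamma\ge1$.

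Since $x$ is orthogonal to all translates of $g$, we have $\langle g,P_ox\rangle=0$. Apply Lemma 2.2 and (2.3) with $y=x/\sqrt{\kappa n}$, $K=\ell/\kappa$ and increments $s\rho_oY_o$. The result is
$$\sum_o\rho_o\Big(|\gamma_o|\,\|z_o\|+|\langle g',P_ox-z_o\rangle|\Big)\le Cs\sqrt\kappa\,\Big(1+\sum_o\rho_o^2H_o\Big).$$
The vector $P_ox-z_o$ depends on $g'$ only through earlier classes. Taking expectations therefore gives
$$\mathbb E_{g'}\sum_o\rho_o\Big(|\gamma_o|\,\|z_o\|+\|P_ox-z_o\|\Big)\le Cs\sqrt\kappa\,\Gamma.\tag{5.5}$$

Let $T:=64^2\Gamma$. If $H_o\le T$, then $|\gamma_o|\ge e^{-4T}$. Hence
$$\|P_ox\|\le\|P_ox-z_o\|+e^{4T}|\gamma_o|\,\|z_o\|+\|P_ox\|\mathbf 1_{\{H_o>T\}}.$$
Multiply by $\rho_o$, sum and take expectations. By Cauchy–Schwarz and (5.4), the last term contributes at most $\sqrt{\Gamma/T}=1/64$. Now (5.3) and (5.5) give
$$1/64\le Ce^{4T}s\sqrt\kappa\,\Gamma.$$
Since $\alpha L\le1+\kappa\log n$, this contradicts (5.1) when $C_1$ is large enough. □

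**Theorem 5.2.** *If $2\le\ell\le e^n$, the circulant matrix with a standard Gaussian first row satisfies (1.4), with absolute constants, with probability at least $1-2/n$.*

**Proof.** For $n<n_0$, the upper bound follows from $E(\Phi)\le1$. Otherwise take
$$\kappa:=\frac{c_1\log(eR)}{\log N}=\frac{c_1\log(eR)}{R\log\ell},$$
with $c_1$ small. The left side of (5.1) is at most $\kappa\log\ell+C\sqrt\kappa\le C\sqrt{c_1}\,R^{-1/4}$. If $c_1C_1\le1/4$, the right side is at least $e^{-C_1}(eR)^{-1/4}$. So Lemma 5.1 applies and gives the upper bound.

For the lower bound, (1.1) lets us assume that $R$ is large. Put $M:=\lfloor\log n/(10\log R)\rfloor$, so that $1\le M\le R\log\ell$. The variables $G_j(\xi)$, $0<\xi<n/2$, are independent standard complex Gaussians. This range contains at least $n/(5M)$ disjoint windows.

Fix one such window $I$, with center $\xi_0$. With probability at least $(2R^2)^{-2M}$, we have $|G_1|\le1/R$ on $I$. We shall give an independent event, of probability at least $e^{-2M}$, on which $x_1:=F_M\chi_{\xi_0}$ can then be completed to a solution of (2.1) with $\int\|x(t)\|_1\le3$.

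If $\log\ell\le R$, the event is that $|G_2|\ge1$ on $I$. Take $\hat x_2:=-G_1\hat x_1/G_2$ on $I$ and zero elsewhere, and let the other components vanish. Then $\|x_2\|_{L_1}\le\|x_2\|_{L_2}\le\sqrt{2M}/R\le2$.

If $\log\ell>R$, regard the restrictions $G_j|_I$, $j\ge2$, as independent points in real dimension $D\le4\log^2\ell$. Each half-space at distance $\frac14\sqrt{\log\ell}$ from the origin has probability at least $\ell^{-1/8}$. By the Vapnik–Chervonenkis law of large numbers [20, Section 8.3], the largest difference between the empirical and true probabilities of a half-space has mean at most $C\sqrt{D/\ell}$. So with probability at least $1/2$, all these half-spaces contain a point.

On this event the convex hull of the points contains the ball of radius $\frac14\sqrt{\log\ell}$ about the origin. That ball contains $G_1|_I$, whose norm is at most $\sqrt{2M}/R\le\sqrt{2(\log\ell)/R}$. Write $G_1|_I=\sum_{j\ge2}v_jG_j|_I$ as a convex combination, and take $x_j:=-v_jx_1$.

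In both cases, each window succeeds with probability at least $R^{-5M}\ge n^{-1/2}$, independently of the others. The probability that none succeeds is at most $\exp(-\sqrt n/(5M))\le1/n$. If one succeeds, (2.2) gives $E(\Phi)^2\ge M/(36n)$, as required. □

Theorems 3.1 and 5.2 answer our question.

**Corollary 5.3.** *Consider any family of pairs $(n,N)$ for which $N/n$ is an integer in $[2,e^n]$. Circulant matrices attaining (1.1) up to a uniform constant exist for this family if and only if there is an $\varepsilon>0$ such that $N\ge n^{1+\varepsilon}$ throughout the family.*

For the sizes $n=p^2$ and $N=p^{r+1}-p^2$ of [6], with $2\le r<p$, one has $R<5$. Near optimal circulant matrices therefore exist at all these sizes, with an absolute constant.

## 6. Concluding remarks

We have determined when circulant matrices can be near optimal, and the order of the error for a Gaussian filter. We have not determined the order for the best filter when $R$ is unbounded. For $N=2n$ and large $n$, our bounds are
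$$c(\log n)^{3/20}\le\sqrt n\,\inf_{\Phi\text{ circulant}}E(\Phi)\le C\sqrt{\frac{\log n}{\log\log n}}.$$
We expect the right side to be closer to the truth. In Section 3, each doubling of the cube doubles the required value of $\log n$, but multiplies the squared ratio of norms by only $\pi^2/8$.

The upper bound is proved directly for the null space and makes no assertion about the RIP. DeVore [6] suggested that good sensing matrices might be found without passing through that property. Here the gain of $\log(eR)$ in (1.4) comes from the exact equations $\langle g,P_ox\rangle=0$, which force many Gaussian variables to be unusually small. The argument is probabilistic and does not produce an explicit near optimal filter.
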